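# What Pooled Ranks Can Certify: Genuine and Forged Forecasting Skill under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecast's pooled rank depends on forecasts issued after its outcome is known. A forecaster with no skill can use this to reach Spearman correlation 3/4 on independent noise. We determine exactly how much skill pooled ranks can prove under arbitrary feedback. For every joint law of forecast rank, baseline category and outcome, the certifiable skill is the least resolution over fine non-crossing partitions of the rank axis. A finite-sample lower bound, valid for every forecasting process, converges to this value, and no valid bound does better. The value is zero exactly when an unskilled forecaster can reproduce the law of the whole ranked record at every sample size. This happens if and only if a cumulative residual path is tree-like, or equivalently has trivial signature. Without baseline categories, no binary-outcome law is certifiable, and a perfect forecast of a uniform outcome certifies one quarter of its skill in the continuous ranked probability score. For Gaussian pairs, the detection boundary for the correlation moves from $n^{-1/2}$ to $n^{-1/4}$. Time stamps remove these losses.

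## I. Introduction

Suppose weekly sales are independent draws from one distribution. After a high week, a forecaster keeps all later forecasts below the one just issued. After a low week, she keeps them above it. She never looks ahead and predicts nothing. Yet at the end of the year, every high week carries a larger forecast than every low week.

Ni, Medda and Okhrati [1] show that reference observations can add association to a rank score. They characterize the reference assignments that avoid this when trajectories are independent. Dependence across trajectories is outside that result, and their feedback identity does not cover ranks. Forecasts normally use past outcomes, however, so later references respond to the outcome being scored. Which rank patterns still prove skill, and how much?

*The skill that ranks certify.* We consider every procedure that reads the observations in order of forecast rank. Theorem 1 gives a formula for the largest skill that any such procedure can certify, separately for each law. It also gives a finite-sample certificate that attains this value. Validity requires no independence, stationarity or mixing.

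*The patterns that can be forged.* Theorem 2 identifies the laws for which nothing can be certified. Their cumulative residual path retraces itself like a walk around a tree. An unskilled forecaster can imitate each of them exactly, while a single test detects all other laws. Theorem 3 finds the resulting cost in sample size for Gaussian pairs.

## II. Related Work

Tests based on loss differences accommodate feedback [2], [3], and sequential ranks give anytime-valid independence tests [4]. These methods score each forecast without reference to later ones. Pooled Spearman and Kendall correlations, ROC curves and Chatterjee's coefficient [5] do not have this property. We bound what any statistic of this pooled kind can establish. The obstruction differs from the hardness of conditional independence testing [6], since it arises with no control variable.

The opening example is the bisection attack of Ben-Eliezer and Yogev [7]. It reflects the failure of the uniform martingale law of large numbers for thresholds [8]. Worst-case deviations of this type are governed by the Littlestone dimension [9]. These are the closest earlier results. They measure the largest possible deviation, whereas we describe every possible limit and the inference that remains valid. We know of no earlier description of either.

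Hambly and Lyons proved that a bounded-variation path has trivial signature exactly when it is tree-like [10]. We use the Banach-space version of Boedihardjo, Geng, Lyons and Yang [11] for one implication in Theorem 2. We also borrow the coding of nested intervals by excursions [12] and the development of paths into compact groups [13]. Resolution comes from Murphy's score decomposition [14]. Our concentration step combines Pinelis's hyperbolic-cosine argument [15] with Gaussian mixing [16].

## III. Methodology

### A. Target and interpretation

A *forecasting process* has a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$. The forecast $X_t\in\mathbb R$ and baseline category $Z_t\in\{1,\dots,C_Z\}$ are $\mathcal F_{t-1}$-measurable. The outcome $Y_t$ takes values in a standard Borel space and is $\mathcal F_t$-measurable. Independent uniforms, included in $\mathcal F_0$, break forecast ties. Nothing else is assumed.

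Fix a measurable map $\phi$ from outcomes to a separable Hilbert space $\mathbb H$, with $\|\phi(y)-\phi(y')\|\le1$. After translation, $\|\phi\|\le1$. The loss of a prediction $m$ is $\|\phi(Y)-m\|^2$. Three choices are standard:

- $\phi(y)=y$ on $[0,1]$ gives squared error.
- $\phi(y)=e_y/\sqrt2$ on a finite set gives half the multiclass Brier score.
- $\phi(y)=\mathbf 1\{y\le\cdot\}\in L^2[0,1]$ gives the continuous ranked probability score (CRPS).

With $m_t=\mathbb E[\phi(Y_t)\mid\mathcal F_{t-1}]$, the target is

$$
S_n=\min_g\frac1n\sum_{t=1}^n\|m_t-g(Z_t)\|^2. \tag{1}
$$

This is the expected loss saved by the forecaster's information, relative to the best prediction from the baseline category alone. A process is *unskilled* if $m_t=g(Z_t)$ for a fixed $g$. Its forecasts may still be arbitrary functions of the baseline and the past. A *pure-noise* process has one category and real outcomes, with each $Y_t$ independent of $\mathcal F_{t-1}$ and drawn from a common continuous distribution $F$.

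The *archive* is the list $(Z_{(i)},Y_{(i)})_{i\le n}$ sorted by increasing forecast. It contains the forecast ranks and full outcomes, but no time stamps. The pooled statistics of Section II are functions of it.

Validity is required for all processes. We measure power under i.i.d. sampling, written $P^n$, from a law $P$ of $(U,Z,Y)$. Here $U$ is the forecast's population rank, uniform on $(0,1]$ after tie-breaking. Put $\mu(z)=\mathbb E[\phi(Y)\mid Z=z]$. In the natural filtration, $S_n$ then converges to

$$
S(P)=\mathbb E\big\|\mathbb E[\phi(Y)\mid U,Z]-\mu(Z)\big\|^2 .
$$

### B. Shared and distinct references under feedback

Let $a_{st}=\operatorname{sgn}(X_s-X_t)$ and $b_{st}=\operatorname{sgn}(Y_s-Y_t)$. Up to factors $1+O(1/n)$, Kendall's and Spearman's coefficients are

$$
\tau=\frac1{n^2}\sum_{s,t}a_{st}b_{st},\qquad 
\rho=\frac3{n^3}\sum_{s,t,u}a_{st}b_{su}.
$$

In the terms of [1], $\tau/4$ is a shared-reference score. The distinct-reference score is $\rho/12+O(1/n)$.

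**Proposition 1 (Rank correlation on noise).** *Uniformly over pure-noise processes,*

$$
|\rho|\le\tfrac34+O_p(n^{-1/2}),\qquad |\tau|\le\tfrac12+O_p(n^{-1/2}).
$$

*One forecaster attains both limits. For every $n$ and $0<\alpha<1$,*

$$
\Pr\Big(|3\tau-2\rho|>10\sqrt{\log(4/\alpha)/n}\Big)\le\alpha. \tag{2}
$$

Distinct references therefore give no protection against feedback. One combination of the two scores is protected. The quantity $3\tau-2\rho$ is classical, appearing in Daniels's inequality and in circular rank correlation [17], [18]. In the decomposition of [1], it is twelve times the difference between the interaction and the target. Thus the interaction carries evidence that the distinct-reference score lacks. We next determine all the evidence in an archive.

### C. A sharp certificate

A *nest* $\mathcal L$ is a finite family of intervals $(a,b]\subseteq(0,1]$ that contains $(0,1]$ and in which any two members are nested or disjoint. The *cell* of a member is what remains after removing the members strictly inside it. The cells form a non-crossing partition. The *mesh* $|\mathcal L|$ is the largest Lebesgue measure of a cell.

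Let $B$ be the cell containing $U$. Define the resolution of a nest and the *certifiable skill* by

$$
\begin{aligned}
\operatorname{Res}_P(\mathcal L)&=\mathbb E\big\|\mathbb E[\phi(Y)\mid B,Z]-\mu(Z)\big\|^2,\\
S^*(P)&=\sup_{\delta>0}\ \inf_{|\mathcal L|\le\delta}\operatorname{Res}_P(\mathcal L).
\end{aligned}\tag{3}
$$

Partitions into short intervals have resolution close to $S(P)$. A nest can have much less, because a small cell can join distant ranks. Concentric intervals, for example, pair rank $u$ with rank $1-u$.

Let $P_n$ be the law of $(U,Z_{(\lceil nU\rceil)},Y_{(\lceil nU\rceil)})$ for a fresh uniform $U$, given the archive. Let $\mathcal N_{n,k}$ consist of the nests with

- endpoints in $n^{-1}\mathbb Z$;
- at most $2k$ members and mesh at most $3/k$;
- at most two maximal members strictly inside any member.

The certificate is

$$
\begin{aligned}
R_k(\alpha)^2&=\frac{(4C_Z+8)\,k\log(n+1)+4\log(1/\alpha)}n,\\
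L_\alpha&=\max_{1\le k\le n}\Big(\min_{\mathcal L\in\mathcal N_{n,k}}\sqrt{\operatorname{Res}_{P_n}(\mathcal L)}-R_k(\alpha)\Big)_+^2 .
\end{aligned}\tag{4}
$$

Resolution is a sum over cells. A recursion over intervals and member counts therefore computes (4) in polynomial time from the inner products of the $\phi(Y_t)$.

**Theorem 1 (Sharp certification under feedback).** *Fix $0<\alpha<1$.*

*(a) For every $n$ and every forecasting process, $\Pr(L_\alpha>S_n)\le\alpha$.*

*(b) Under i.i.d. sampling from any $P$, $L_\alpha\to S^*(P)$ in probability.*

*(c) Let $L$ be any function of the archive, possibly randomized, that satisfies (a) at sample size $n$. Then for every $P$ and $\epsilon>0$,*

$$
P^n\{L>S^*(P)+\epsilon\}\le\alpha+e^{-2n\epsilon^2}.
$$

For (a), insert the forecasts into a binary search tree as they arrive. Each subtree occupies an interval of ranks, and membership in it is decided before the outcome is seen. The archive hides this tree, so (4) minimizes over the possibilities.

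For (c), we replay an i.i.d. sample in an order that requires little advance information. A *key* is a measurable map $\kappa$ from $(0,1]$ to $\mathbb R$, or to lexicographically ordered $\mathbb R^2$, such that

$$
v<u<w,\quad\kappa(v)=\kappa(w)\quad\Longrightarrow\quad\kappa(u)\ge\kappa(v). \tag{5}
$$

**Lemma 1 (Replay).** *Draw $n$ observations from $P$, and let $K_i=\kappa(U_i)$ for a key $\kappa$. On the same probability space there is a forecasting process with the same archive. When the $K_i$ are distinct, it presents the observations in increasing order of key, and the law of $Y_t$ given $\mathcal F_{t-1}$ is the law of $Y$ given $(\kappa(U),Z)=(K_t,Z_t)$.*

The forecaster needs only the key in advance. Her later forecasts settle the rest of the rank.

### D. Laws that can be forged

Define a residual in $\mathbb H^{C_Z}$ and its cumulative path by

$$
\xi=e_Z\otimes\{\phi(Y)-\mu(Z)\},\qquad \gamma(u)=\mathbb E[\xi\,\mathbf 1\{U\le u\}].
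$$

The path is Lipschitz, with $\gamma(0)=\gamma(1)=0$. It is *tree-like* if some continuous $h:[0,1]\to[0,\infty)$ with $h(0)=h(1)=0$ satisfies

$$
h(a)=h(b)=\min_{[a,b]}h\quad\Longrightarrow\quad\gamma(a)=\gamma(b). \tag{6}
$$

For an i.i.d. archive of size $j$, set

$$
\sigma_j=\mathbb E[\xi_{(1)}\otimes\dots\otimes\xi_{(j)}]
=j!\int_{u_1<\dots<u_j}d\gamma(u_1)\otimes\dots\otimes d\gamma(u_j). \tag{7}
$$

The iterated integrals in (7) form the *signature* of $\gamma$.

**Theorem 2 (Characterization of forgeable laws).** *For any $P$, the following are equivalent.*

1. *For every $n$, some unskilled process has exactly the archive law of $P^n$.*
2. *For every $n$ and $\alpha$, each archive test with level $\alpha$ over unskilled processes has power at most $\alpha$ under $P^n$.*
3. $S^*(P)=0$.
4. *$\sigma_j=0$ for every $j\ge1$.*
5. *The path $\gamma$ is tree-like.*

*When these conditions fail, the test that rejects for $L_\alpha>0$ has power tending to one.*

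With CRPS, one category and uniform outcomes, $P$ is a copula $C$. Its path is $\gamma(u)(v)=C(u,v)-uv$ in $L^2[0,1]$. Call the copula tree-like when this path is. The next statement replaces the Glivenko–Cantelli theorem for ranks under feedback.

**Corollary 1 (Limits of empirical copulas).** *For any sequence of pure-noise processes of lengths $n=1,2,\dots$, almost surely every limit point of the empirical copulas is tree-like. Every tree-like copula is the limit for some such sequence.*

## IV. Exact Examples

How much of a high score survives feedback? The following values are exact.

**Proposition 2 (Certifiable skill in five models).** *With one baseline category, the values in Table I hold.*

**Table I. Skill and certifiable skill.**

| Law | Loss | $S(P)$ | $S^*(P)$ |
|---|---|---|---|
| Any binary outcome | Half Brier | up to $1/4$ | $0$ |
| Any outcome in $[0,1]$ | Squared error | up to $1/4$ | $0$ |
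| Copula $uv+\eta uv(1-u)(1-v)$ | CRPS | $\eta^2/90$ | $0$ |
| Perfect forecast $Y=\lceil dU\rceil$, $d\ge2$ | Half Brier | $(d-1)/(2d)$ | $(d-2)/(4d)$ |
| Perfect forecast $Y=U$ | CRPS | $1/6$ | $1/24$ |

*One residual direction is never enough.* In the first three rows, $\gamma$ stays on a line. In particular, for every i.i.d. binary classification problem, an unskilled forecaster reproduces the exact sampling distribution of the empirical ROC curve.

*Two directions can suffice.* Three outcome classes already allow certification. By Proposition 1 and Corollary 1, every tree-like copula has $3\tau=2\rho$. The Gaussian copula with correlation $r$ has

$$
3\tau-2\rho=\frac6\pi\{\arcsin r-2\arcsin(r/2)\},
$$

so it has positive certifiable CRPS skill whenever $r\ne0$.

## V. Results and Analysis

### A. Same correlation, larger required sample

Let $P_r$ be the standard bivariate normal law of $(X,Y)$ with correlation $r$. The *size* of a test is its largest rejection probability over pure-noise processes.

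**Theorem 3 (Gaussian detection boundary).** *Let $0<r_n\to0$. Archive tests with size tending to zero and power tending to one under $P_{r_n}^n$ exist if and only if $nr_n^4\to\infty$. With time stamps, $nr_n^2\to\infty$ suffices.*

To first order in $r$, the Gaussian path stays on a line and can be forged. Only the second-order term supplies evidence. The optimal test assigns a small rotation to each outcome and multiplies the rotations in rank order. Inserting a factor with a centered generator at a predictable position barely changes the expected product, whichever position the forecaster selects.

### B. From pooled ranks to time-ordered references

Time stamps reveal the search tree. Let $\mathcal L_k$ be the nest of rank intervals occupied by the subtrees of the first $2k$ observations. This uses the earliest forecasts as references for all the others.

**Proposition 3 (Early references recover all skill).** *The bound*

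$$
L_\alpha^{\rm time}=\max_{1\le k\le n/2}\Big(\sqrt{\operatorname{Res}_{P_n}(\mathcal L_k)}-R_k(\alpha)\Big)_+^2
$$

*satisfies Theorem 1(a). Under i.i.d. sampling, $\liminf L_\alpha^{\rm time}\ge S(P)$ almost surely.*

Thus $S(P)-S^*(P)$ is exactly the certified skill lost by discarding time.

## VI. Conclusion

Under unrestricted feedback, pooled ranks certify the least resolution over fine nests and no more. They certify nothing exactly when the residual path is tree-like. An evaluator with time stamps should rank each forecast against earlier ones. An evaluator with only the ranked archive can use (2) or (4).

*Limitations.* The exact forgeries use up to $n$ binary digits per forecast, and a coarse declared grid restricts them [7]. With several categories, they also choose the order in which categories arrive. The impossibility results concern procedures that use forecast ranks and ignore forecast magnitudes. Continuous baselines are not covered. Theorem 1 is sharp in its limit, but its finite-sample radius is conservative. Nothing here contradicts [1], whose archive certificates concern the empirical archive law.

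## Appendix: Proofs

**Proof of Proposition 1.** Put $V_t=2F(Y_t)-1$, $\widehat V_t=n^{-1}\sum_ub_{tu}$ and $W=n^{-2}\sum_{s<t}a_{st}V_s$. Let $\Delta=\|F_n-F\|_\infty$, where $F_n$ is the empirical distribution function of the outcomes. Then $|\widehat V_t-V_t|\le2\Delta$ and $n^{-2}\sum_s|\sum_ta_{st}|\le1/2$. Hence

$$
\tau=2W+\frac2{n^2}\sum_{s<t}a_{st}(b_{st}-V_s),\qquad
\rho=3W-\frac3{n^2}\sum_{s<t}a_{st}V_t+\zeta, \tag{8}
$$

with $|\zeta|\le3\Delta$. For $s<t$, the sign $a_{st}$ is $\mathcal F_{t-1}$-measurable and $\mathbb E[b_{st}\mid\mathcal F_{t-1}]=V_s$. Both normalized sums in (8) are therefore martingales in $t$, of order $O_p(n^{-1/2})$. Also

$$
|W|\le n^{-2}\sum_s(n-s)|V_s|=\tfrac14+O_p(n^{-1/2}).
$$

The rule $X_t=-\sum_{s<t}2^{-s}\operatorname{sgn}V_s$ has $a_{st}=\operatorname{sgn}V_s$ for $s<t$, and gives equality.

By (8),

$$
3\tau-2\rho=\frac6{n^2}\sum_{s<t}a_{st}(b_{st}-V_s+V_t)-2\zeta .
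$$

Since $b_{st}=\operatorname{sgn}(V_s-V_t)$, each bracket lies in $[-1,1]$. The squared increment bounds of this martingale sum to at most $12/n$. Let $x=\log(4/\alpha)$. Azuma's inequality bounds its absolute value by $\sqrt{24x/n}$, except with probability $\alpha/2$. The inequality $\Pr(\Delta>y)\le2e^{-2ny^2}$ [19] gives $2|\zeta|\le\sqrt{18x/n}$, except with probability $\alpha/2$. Finally, $\sqrt{24}+\sqrt{18}<10$. ∎

**Proof of Lemma 1.** Let $E$ be the event that the keys are distinct, and let $\mathcal F_0=\sigma(K_i,Z_i,U_i\mathbf 1_{E^c}:i\le n)$. On $E$, relabel the observations by increasing key. This relabeling is $\mathcal F_0$-measurable. Set $\mathcal F_t=\mathcal F_0\vee\sigma(U_s,Y_s:s\le t)$. Off $E$, take $X_t=U_t$.

On $E$ and given $\mathcal F_0$, the pairs $(U_t,Y_t)$ are independent, each with its conditional law given $(K_t,Z_t)$. This proves the claim about $Y_t$.

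For $s<t$ we have $K_s<K_t$. By (5), the whole fiber $\kappa^{-1}(K_t)$ lies on one side of $U_s$. Thus $\Pr(U_t>U_s\mid\mathcal F_{t-1})\in\{0,1\}$, and the position of $U_t$ among $U_1,\dots,U_{t-1}$ is almost surely determined by $\mathcal F_{t-1}$. Let $X_t$ be the midpoint of the corresponding gap of $\{0,X_1,\dots,X_{t-1},1\}$. The forecasts then have the same order as the $U_t$. ∎

**Proof of Theorem 1(a).** Insert $X_1,\dots,X_n$ successively into a binary search tree, labeling nodes by time. The root is $1$. Each subtree occupies consecutive final ranks, and the ancestors of $t$ are $\mathcal F_{t-1}$-measurable.

For $T\subseteq\{1,\dots,n\}$ containing $1$, the subtrees rooted in $T$ define a nest $\mathcal L_T$. Here rank $i$ is identified with $((i-1)/n,i/n]$. The cell of observation $t$ is indexed by its nearest ancestor $c_t\in T$, allowing $c_t=t$. For fixed $T$, the label $c_t$ is $\mathcal F_{t-1}$-measurable.

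*Step 1: for each $k\le n$, some $T$ has $\mathcal L_T\in\mathcal N_{n,k}$.* Let $q=\lceil n/k\rceil$. Work upward from the leaves. When the remaining subtree of a node has at least $q$ nodes, mark that node and remove the subtree. Each child retained at most $q-1$ nodes, so the removed piece has at most $2q-1\le3n/k$ nodes. Mark the root at the end.

There are at most $(n-1)/q<k$ marks other than the root, and hence at most $k$ in total. Add the lowest common ancestors of all pairs of marks. This adds at most $k-1$ nodes and only refines the cells. The resulting set is closed under lowest common ancestors. Each marked node therefore has at most one highest marked descendant on each side.

*Step 2: concentration for fixed $T$.* Put $\varepsilon_t=\phi(Y_t)-m_t$, so $\|\varepsilon_t\|\le1$. For fixed $x\in\mathbb H$ and centered $\varepsilon$ with $\|\varepsilon\|\le1$,

$$
\mathbb E\cosh(\lambda\|x+\varepsilon\|)\le\cosh(\lambda\|x\|)\cosh\lambda\le\cosh(\lambda\|x\|)\,e^{\lambda^2/2}. \tag{9}
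$$

Indeed, $\|x+\varepsilon\|^2\le\|x\|^2+1+2\langle x,\varepsilon\rangle$. The right side lies between $(\|x\|-1)^2$ and $(\|x\|+1)^2$, and its mean is their midpoint. Since $s\mapsto\cosh(\lambda\sqrt s)$ is increasing and convex, (9) follows.

Let $M_{cz}$ and $N_{cz}$ be the running sum and count of the $\varepsilon_t$ with $(c_t,Z_t)=(c,z)$. At each time, one predictable factor of

$$
\prod_{c,z}\cosh(\lambda_{cz}\|M_{cz}\|)\,e^{-\lambda_{cz}^2N_{cz}/2}
$$

changes. By (9), the product is a supermartingale starting at one. Integrating over independent standard normal $\lambda_{cz}$ gives

$$
\mathbb E\prod_{c,z}(N_{cz}+1)^{-1/2}\exp\frac{\|M_{cz}\|^2}{2(N_{cz}+1)}\le1 .
$$

Suppose $|T|\le2k$. Apply Markov's inequality and use $N+1\le2N$ for $N\ge1$. Except with probability $\alpha n^{-2k}$,

$$
\frac1n\sum_{c,z:\,N_{cz}>0}\frac{\|M_{cz}\|^2}{N_{cz}}\le R_k(\alpha)^2. \tag{10}
$$

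There are at most $n^{2k-1}$ such sets $T$. With probability at least $1-\alpha$, (10) thus holds for all $k\le n$ and all $T$ with $|T|\le2k$.

*Step 3: projection.* Give $\mathbb H^n$ the norm $\|x\|_n^2=n^{-1}\sum_t\|x_t\|^2$. Let $\Pi$ project onto vectors that depend only on $(c_t,Z_t)$, and let $\Pi_0$ project onto those that depend only on $Z_t$. The left side of (10) is $\|\Pi\varepsilon\|_n^2$. Therefore

$$
\begin{aligned}
\sqrt{\operatorname{Res}_{P_n}(\mathcal L_T)}&=\|(\Pi-\Pi_0)(m+\varepsilon)\|_n\\
&\le\|(I-\Pi_0)m\|_n+\|\Pi\varepsilon\|_n\le\sqrt{S_n}+R_k(\alpha).
\end{aligned}\tag{11}
$$

Taking the set from Step 1 for each $k$ gives $L_\alpha\le S_n$. ∎

**Proof of Theorem 1(c).** Fix $0<\delta<\epsilon$. Choose a nest with mesh at most $\delta$ and resolution at most $S^*(P)+\delta$. Number its members by nonincreasing length. Let $\kappa(u)$ be the largest index of a member containing $u$. The fibers of $\kappa$ are the cells, and (5) holds because members are intervals.

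Apply Lemma 1. The keys are distinct except with probability at most $n^2\delta$. When they are distinct, taking $g=\mu$ in (1) gives

$$
S_n\le\frac1n\sum_i\|m(K_i,Z_i)-\mu(Z_i)\|^2,\qquad m(K,Z)=\mathbb E[\phi(Y)\mid K,Z].
$$

In the original labeling, the summands are i.i.d. in $[0,1]$ with mean at most $S^*(P)+\delta$. The replay has the same archive, so validity of $L$ and Hoeffding's inequality give

$$
P^n\{L>S^*(P)+\epsilon\}\le\alpha+n^2\delta+e^{-2n(\epsilon-\delta)^2}.
$$

Let $\delta\downarrow0$. ∎

**Proof of Theorem 1(b).** Define

$$
\Gamma_P(u,z)=\mathbb E\big[(1,\phi(Y))\,\mathbf 1\{U\le u,Z=z\}\big].
$$

Resolution is a signed sum of terms $\|v\|^2/p$. Each pair $(p,v)$ is the mass and $\phi$-moment of a category, or of a category within a cell. The map $(p,v)\mapsto\|v\|^2/p$, set to zero at the origin, is Lipschitz on the convex cone $\|v\|\le p$. If a nest has at most $2k$ members, each pair is a signed sum of at most $4k$ values of $\Gamma_P$. Uniformly over such nests,

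$$
|\operatorname{Res}_P(\mathcal L)-\operatorname{Res}_Q(\mathcal L)|\le c(k,C_Z)\,\|\Gamma_P-\Gamma_Q\|_\infty. \tag{12}
$$

Under i.i.d. sampling, the lowest $\lfloor nu\rfloor$ observations and those with $U_i\le u$ differ in $o(n)$ elements. The strong law gives $\Gamma_{P_n}\to\Gamma_P$ at rational $u$. A common Lipschitz constant makes the convergence uniform. For each fixed $k$, (12) now gives

$$
\liminf_n L_\alpha\ge\inf_{|\mathcal L|\le3/k}\operatorname{Res}_P(\mathcal L)
$$

almost surely. Hence $\liminf L_\alpha\ge S^*(P)$. For the reverse bound, note that $\sqrt{L_\alpha}\le\sqrt{L_{1/n}}+2\sqrt{\log n/n}$, and apply (c) to $L_{1/n}$. ∎

**Proof of Theorem 2.** The implication $1\Rightarrow2$ is immediate. Unskilled processes have $S_n=0$, so Theorem 1 gives $2\Rightarrow3$ and the final assertion.

$3\Rightarrow4$. Replay $j$ observations using a nest with mesh and resolution at most $\delta$, as in the proof of Theorem 1(c). Given $\mathcal F_{j-1}$, all factors of the tensor in (7) are known except the one that arrives last. Its position is also known. All factors have norm at most one, so

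$$
\|\sigma_j\|\le\mathbb E\|m_j-\mu(Z_j)\|
\le j^2\delta+j\,\mathbb E\|m(K,Z)-\mu(Z)\|\le j^2\delta+j\sqrt\delta .
$$

Let $\delta\downarrow0$.

$4\Rightarrow5$. We use the bounded-variation case of [11, Theorem 1.1], with Hilbert tensor norms. It states that a continuous bounded-variation path whose iterated integrals all vanish factors as $\psi\circ\beta$, where $\beta$ is a continuous loop in a real tree.

Let $h(u)$ be the distance from $\beta(0)$ to $\beta(u)$. Suppose $h(a)=h(b)$ and $\beta(a)\ne\beta(b)$. The arc joining these two points contains a point strictly closer to $\beta(0)$. This arc lies in $\beta([a,b])$, so $\min_{[a,b]}h<h(a)$. This proves (6).

$5\Rightarrow1$. We construct a key with no atoms such that $\mathbb E[\xi\mid\kappa(U)]=0$. Let $\nu(A)=\mathbb E[\xi\mathbf 1\{U\in A\}]$, and define

$$
\begin{aligned}
\ell(u)&=\min\{a\in[0,u]:h\ge h(u)\text{ on }[a,u]\},\\
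D_a&=\{u\in[a,1]:h(u)=\textstyle\min_{[a,u]}h\}.
\end{aligned}
$$

Continuity and $h(0)=0$ give $h(\ell(u))=h(u)$. The set $D_a$ is closed and contains $a$ and $1$. Since $\{\ell\le a\}=[0,a]\cup D_a$, the map $\ell$ is measurable.

On each component $(b,b')$ of $[a,1]\setminus D_a$, the running minimum of $h$ from $a$ is constant. Hence $h(b)=h(b')=\min_{[b,b']}h$, and (6) gives $\nu((b,b'))=0$. By countable additivity,

$$
\nu(D_a\cap[a,c])=\gamma(c)-\gamma(a)\qquad(c\in D_a). \tag{13}
$$

Taking $c=1$ gives $\nu\{\ell\le a\}=0$ for every $a$. Thus $\nu$ vanishes on $\sigma(\ell)$.

Let $\mathbb A$ be the countable set of atoms of $\ell(U)$. For $a\in\mathbb A$ we have $\ell(a)=a$, and so

$$
\{\ell=a\}=\{u\in D_a:h(u)=h(a)\}.
$$

Since $h$ is nonincreasing on $D_a$, a nonempty set $\{\ell=a\}\cap[0,v]$ equals $D_a\cap[a,c]$, where $c$ is its largest point. There $h(c)=h(a)=\min_{[a,c]}h$. By (6) and (13), this set has $\nu$-measure zero. Hence $\nu$ vanishes on every Borel subset of $\{\ell=a\}$.

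Set

$$
\kappa(u)=\big(\ell(u),\,u\,\mathbf 1\{\ell(u)\in\mathbb A\}\big).
$$

Then $\kappa(U)$ has no atoms and $\nu$ vanishes on $\sigma(\kappa)$. Reading the category coordinates of $\xi$ separately gives $\mathbb E[\phi(Y)\mid\kappa(U),Z]=\mu(Z)$.

It remains to check (5). Suppose $v<u<w$ and $\kappa(v)=\kappa(w)$. Then $\ell(v)=\ell(w)=a\notin\mathbb A$, and $h\ge h(w)$ on $[a,w]$. If $\ell(u)<a$, then $h\ge h(u)\ge h(w)$ on $[\ell(u),u]$, contradicting the minimality of $\ell(w)$. So $\ell(u)\ge a$, and $\kappa(u)\ge(a,0)=\kappa(v)$. Lemma 1 now gives an unskilled process with the same archive. ∎

**Proof of Corollary 1.** Transform the outcomes to be uniform and use CRPS. Apply Theorem 1(a) with $\alpha=n^{-2}$. By Borel–Cantelli, almost surely for every fixed $k$,

$$
\min_{\mathcal L\in\mathcal N_{n,k}}\operatorname{Res}_{P_n}(\mathcal L)\to0 .
$$

By [19] and Borel–Cantelli, the distribution function of $P_n$ is uniformly within $o(1)$ of the empirical copula. A subsequential limit $P$ therefore has $\Gamma_{P_n}\to\Gamma_P$ uniformly along that subsequence. By (12), $S^*(P)=0$, and Theorem 2 applies.

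Conversely, replay the first $n$ terms of one i.i.d. sequence from a tree-like copula, using the key constructed above. Under CRPS, $m_t=\mu$ says that $Y_t$ is conditionally uniform. These processes are therefore pure noise, and their empirical copulas are those of the i.i.d. sequence. ∎

**Proof of Proposition 2.** In the first three rows, $\gamma=g\,e$ for a scalar function $g$ and a fixed vector $e$. Then $\sigma_j=\{g(1)-g(0)\}^je^{\otimes j}=0$, so $S^*=0$. In the third row,

$$
S=\eta^2\int_0^1(1-2u)^2\,du\int_0^1v^2(1-v)^2\,dv=\eta^2/90 .
$$

For a perfect forecast, $S$ is the variance of $\phi(Y)$, which gives the stated values. If $Y'$ is a conditionally independent copy of $Y$ given the cell, then

$$
\operatorname{Res}_P(\mathcal L)=S-\tfrac12\mathbb E\|\phi(Y)-\phi(Y')\|^2 .
$$

Let the mesh be at most $\delta$.

For $d$ classes, the squared norm is $\mathbf 1\{Y\ne Y'\}$. At most one cell meets any three given classes. Otherwise the two members would be nested, and the smaller would contain the whole middle class. Cells meeting three or more classes thus have total mass at most $\binom d3\delta$. On every other cell, $\Pr(Y\ne Y'\mid B)\le1/2$. Hence $S^*\ge S-1/4$.

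For equality, take $(0,1]$ together with the intervals $(x,1-x]$ and $(j/d-x,j/d+x]$, $1\le j<d$. Here $x$ runs over a fine grid of $(0,1/(2d)]$ that includes the right endpoint. Every nonempty cell splits equally between two classes.

For $Y=U$, the squared norm is $|U-U'|$. Let $I$ be the member whose cell contains $U$. Any distribution function $H$ supported on $I$ has mean difference $\int2H(1-H)\le|I|/2$.

For $0<s\le1$, take a minimal member of length at least $s$. Its points outside its cell have mass at least $s-\delta$, and they all have $|I|<s$. Thus $\Pr(|I|\ge s)\le1-s+\delta$. Integrating gives $\mathbb E|U-U'|\le1/4+\delta/2$. Concentric nests approach $1/4$, so $S^*=1/6-1/8=1/24$. ∎

**Proof of Theorem 3.** Write $r=r_n$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $H_j$ be the orthonormal Hermite polynomials. By Mehler's formula, $P_r$ has density $\sum_jr^jH_j(x)H_j(y)$ with respect to $P_0$.

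*Necessity.* Define $Q_r$ by making $|X|$ and $Y$ independent with their original marginals. Draw the sign of $X$ from its conditional law given $(|X|,Y)$ under $P_r$. This law is invariant under $(X,Y)\mapsto(-X,-Y)$, so $X$ remains standard normal.

The map $\kappa(u)=-|u-1/2|$ is a key. Under $Q_r$, the variable $\kappa(\Phi(X))$ has no atoms and is independent of $Y$. By Lemma 1, a pure-noise process has the archive law of $Q_r^n$. Moreover,

$$
\frac{dP_r}{dQ_r}=\sum_{j\text{ even}}r^jH_j(x)H_j(y),\qquad
\mathbb E_{Q_r}\Big(\frac{dP_r}{dQ_r}\Big)^2=\frac1{1-r^4}.
$$

By Cauchy–Schwarz, a test of size $\alpha$ has power at most $\sqrt\alpha\,(1-r^4)^{-n/2}$. Along any subsequence with $nr^4$ bounded, vanishing size forces vanishing power.

*Sufficiency.* Let $f_1(v)=v$ and $f_2(v)=v^2-1/3$. For standard normal $Y$, put $c_i=\mathbb E[f_i(2\Phi(Y)-1)H_i(Y)]$. Both constants are positive, being covariances of strictly increasing functions of $Y$ and of $|Y|$, respectively. Fix noncommuting skew-symmetric $3\times3$ matrices $J_1,J_2$. For a constant $\lambda>0$ chosen below, define

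$$
A(v)=\lambda\Big\{\frac{f_1(v)}{c_1r}J_1+\frac{f_2(v)}{c_2r^2}J_2\Big\},\qquad
G=\prod_{i=1}^n\exp\{A(\widehat V_{(i)})/n\}.
$$

We use the Frobenius norm. On $[-1,1]$, the norm and Lipschitz constant of $A$ are bounded by some $a=O(r^{-2})$, so $a/\sqrt n\to0$. For skew-symmetric $A$ and $A'$, the exponentials are orthogonal and

$$
\|e^A-e^{A'}\|\le\|A-A'\|,\qquad \|e^A-I-A\|\le\|A\|^2/2 .
$$

Replacing every $\widehat V$ by $V$ therefore changes $G$ by at most $2a\Delta=o_p(1)$. We make this replacement under both hypotheses.

Under pure noise, let $G_t$ be the product over the first $t$ observations in forecast order. Then

$$
G_t-G_{t-1}=O_t\,(e^{A(V_t)/n}-I)\,O_t'
$$

for orthogonal $\mathcal F_{t-1}$-measurable $O_t$ and $O_t'$. Since $A(V_t)$ is conditionally centered, the linear terms form a martingale. Uniformly over forecasters,

$$
\mathbb E\|G-I\|\le a/\sqrt n+a^2/(2n)\to0 .
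$$

Under $P_r^n$, condition on all forecasts and put $\bar A(x)=\mathbb E[A(V)\mid X=x]$. Replace the factors one at a time by $\exp\{\bar A(X_{(i)})/n\}$. The linear terms of the telescoping sum again form a martingale, so the expected change is at most $a/\sqrt n+a^2/n$.

The function $f_1$ is odd, and $f_2$ is even and centered. Mehler's formula therefore gives

$$
\bar A\to A_0:=\lambda(H_1J_1+H_2J_2)\quad\text{in }L^2(\Phi).
$$

So $\bar A$ may be replaced by $A_0$ at expected cost $o(1)$.

The resulting product is the value at $u=1$ of the solution of $M'=M\,A_0(q_n(u))$ with $M(0)=I$. Here $q_n$ is the empirical quantile function of the forecasts. Since $q_n\to\Phi^{-1}$ in $L^2(0,1)$ and $A_0$ is quadratic, the coefficients converge in $L^1$. The solution is Lipschitz in skew-symmetric $L^1$ coefficients. Hence $G$ converges in probability to the value $G_\lambda$ obtained with $\Phi^{-1}$ in place of $q_n$.

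Put $g_i(u)=\int_0^uH_i\circ\Phi^{-1}$. Then $g_i(1)=0$ and $g_1=-\varphi\circ\Phi^{-1}$. Picard iteration gives

$$
\begin{aligned}
G_\lambda&=I+\lambda^2(J_1J_2-J_2J_1)\int_0^1g_1\,dg_2+O(\lambda^3),\\
\int_0^1g_1\,dg_2&=-\int\varphi^2H_2=\frac1{4\sqrt{2\pi}} .
\end{aligned}
$$

Fix $\lambda$ small enough that $G_\lambda\ne I$. The test that rejects when $\|G-I\|>\|G_\lambda-I\|/2$ has vanishing size and power tending to one.

*With time stamps.* Use the statistic $-n^{-2}\sum_{s<t}a_{st}\widehat V_t$. By the proof of Proposition 1, it is $O_p(n^{-1/2})$ uniformly under pure noise. Under $P_r^n$, bounded differences show that it equals $\pi^{-1}\arcsin(r/2)+O_p(n^{-1/2})$. These separate when $nr^2\to\infty$. ∎

**Proof of Proposition 3.** Validity is (11) with $T=\{1,\dots,2k\}$. This set contains all ancestors of its members. Each cell therefore consists of one marked observation and at most its two adjacent gaps among the marked forecasts. For fixed $k$, the cells are intervals whose limiting lengths are at most twice the largest spacing of $0,U_1,\dots,U_{2k},1$. That spacing tends to zero almost surely as $k\to\infty$.

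Functions continuous in $u$ are dense in the $\mathbb H$-valued $L^2$ space of $(U,Z)$. Hence $\operatorname{Res}_P$ tends to $S(P)$ uniformly over partitions into intervals of vanishing length. Apply (12) with $k$ fixed, and then let $k\to\infty$. ∎
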